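# One Model Suffices for Online Tracking of Unknown Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that tracks an unknown target needs forecasts many steps ahead. The simplest way to obtain them is to fit one autoregressive model and iterate it. Tsiamis et al. (2024) observed that this can diverge, so their algorithm PLOT trains separate predictors for every lookahead. We ask whether separate predictors are necessary, and show that they are not. We propose single-model linear online tracking (SLOT), which iterates one ridge regression estimate whose regularizer is set by an eigenvalue of the data. Its dynamic regret is $\mathcal O(W^3+W^4V_T)$, where $V_T$ is the total variation of the target dynamics and $W$ is the effective horizon of the plant. SLOT needs neither persistent excitation nor knowledge of $T$ or $V_T$. A lower bound for all causal controllers shows that the order $W^4V_T$ is optimal. The choice of learner is essential: iterating the model learned by online gradient descent can give almost linear regret, even when $V_T$ and the cumulative one-step loss are bounded and the forecasts are clipped.

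## 1. Introduction

In Linear Quadratic Tracking (LQT), an agent with known dynamics
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,$$
follows a target $r_t\in\mathbb R^n$ at the cost
$$\sum_{t=0}^{T-1}\big(\|x_t-r_t\|_Q^2+\|u_t\|_R^2\big)+\|x_T-r_T\|^2_{Q_T}.\tag{1}$$
The optimal input depends on the future of the target. An online controller sees the target one step at a time and has to forecast the rest.

Tsiamis et al. (2024) study this problem for targets with unknown, time-varying autoregressive (AR) dynamics. Their algorithm PLOT has dynamic regret $\mathcal O(\log T+\sqrt{TV_T})$. It learns *improperly*: each lookahead has its own predictor, and the number of recursive least squares (RLS) learners is quadratic in the prediction horizon.

Their Remark 3.1 explains this design. A single model $\hat S$ enters the $k$-step forecast through its $k$-th power, so its errors may be amplified exponentially. Constraining these powers makes the fit non-convex. In their simulations, a controller that iterates one RLS estimate does become unstable.

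This leaves open whether the difficulty lies in using one model or in the way the model is fitted. *Can a single, efficiently fitted one-step model track as well as any causal controller?*

### 1.1 Contribution

**Optimal regret with one model.** We answer the question positively. At each step SLOT solves one ridge regression and applies the certainty equivalent controller of the fitted model. Its regret is $\mathcal O(W^3+W^4V_T)$, with constants polynomial in the dimension. If the target obeys its AR model only up to residuals of total energy $E_T$, the bound increases by $\mathcal O(W^4E_T)$. This gives a guarantee for non-realizable targets, a case left open by Tsiamis et al. (2024). To our knowledge, no dynamic regret bound was known in this setting for a controller that iterates one model.

**Least squares without compounding errors.** With our regularizer, the discounted Gram matrix of the *forecast* trajectory is dominated by the regularized Gram matrix of the *observed* one. This holds for every data sequence. The model is thus only evaluated in directions in which it was trained. We combine this with an $\ell_1$ estimate showing that the bias of the regularizer does not accumulate over the horizon.

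**Lower bounds.** We show that no causal controller improves on the terms $W^4V_T$ and $W^4E_T$. We also show that a small one-step loss does not explain the result. With $V_T=\mathcal O(1)$, the single-model controller based on gradient descent has regret $T^{1-\mathcal O(1/W)}$ for every constant step size in $(0,1]$, whereas the regret of SLOT is bounded.

### 1.2 Organization and Notation

Section 2 formulates the problem and Section 3 describes SLOT. Sections 4 and 5 state the upper and lower bounds. The Appendix contains further related work and all proofs.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P^\dagger$ for the pseudoinverse. Also $\|x\|_P^2=x^\top Px$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

## 2. Problem Statement

Fix a memory $p$. Put $d=np$ and $z_t=[r_t^\top\ \cdots\ r_{t-p+1}^\top]^\top\in\mathbb R^d$. The controller knows $x_t$ and $z_0,\dots,z_t$ when it chooses $u_t$. The target satisfies
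$$r_{t+1}=S_{t+1}z_t+w_{t+1},\qquad 0\le t<T,\tag{2}$$
with unknown matrices $S_t\in\mathbb R^{n\times d}$ and arbitrary residuals $w_t$. Define
$$V_T=\sum_{t=2}^T\|S_t-S_{t-1}\|_F,\qquad E_T=\sum_{t=1}^T\|w_t\|^2 .$$
The model of Tsiamis et al. (2024) is the case $E_T=0$.

Let $\mathcal N\in\mathbb R^{d\times d}$ be the block down-shift and let $\mathcal B=[I_n\ 0\ \cdots\ 0]^\top$. The companion matrix of $S$ is $\mathcal A(S)=\mathcal N+\mathcal BS$. With $\mathcal A_t=\mathcal A(S_t)$, equation (2) reads $z_{t+1}=\mathcal A_{t+1}z_t+\mathcal Bw_{t+1}$. Write $\Phi_{t|s}=\mathcal A_t\cdots\mathcal A_{s+1}$ and $\Phi_{s|s}=I$.

**Assumption 2.1 (Bounded Signals).** $\|z_t\|\le D$ for $0\le t\le T$.

**Assumption 2.2 (Stability).** $\|\Phi_{t|s}\|\le M$ for $0\le s\le t\le T$.

These are the assumptions of Tsiamis et al. (2024), written for the stacked state. This changes the constants by a factor of at most $\sqrt p$. Note that $M\ge1$ and $\|S_t\|\le M$. The representation (2) is not unique, and our upper bounds hold for every representation that satisfies Assumption 2.2.

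### 2.1 Control Objective

The dynamic regret $\mathcal R(\pi)$ of a policy $\pi$ is its cost (1) minus the smallest cost achievable with advance knowledge of $r_0,\dots,r_T$.

**Assumption 2.3 (Well-posed LQT).** The pair $(A,B)$ is stabilizable, $Q,R\succ0$, and $Q_T=X$ is the stabilizing solution of
$$X=Q+A^\top XA-A^\top XB(R+B^\top XB)^{-1}B^\top XA.$$

A *single-model* controller fits one matrix $\hat S_t$ at time $t$ and acts on the forecasts
$$r_{t+k|t}=\mathcal B^\top\mathcal A(\hat S_t)^kz_t,\qquad k\ge1.\tag{3}$$

> **Problem 1.** Find an efficient single-model controller whose worst-case regret has the same order as that of the best causal controller.

### 2.2 LQT Optimal Controller

Let $\Sigma=R+B^\top XB$, $K=\Sigma^{-1}B^\top XA$ and $F=(A-BK)^\top$. The optimal input is $u_t^*=-Kx_t+q_t$, where
$$q_t=\sum_{k=1}^{T-t-1}L_kr_{t+k}+\Sigma^{-1}B^\top F^{T-t-1}Xr_T,\qquad L_k=\Sigma^{-1}B^\top F^{k-1}Q.\tag{4}$$
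By the performance difference lemma (Foster & Simchowitz, 2020; Tsiamis et al., 2024), a policy that plays $u_t=-Kx_t+\hat q_t$ has regret
$$\mathcal R(\pi)=\sum_{t=0}^{T-1}\|\hat q_t-q_t\|_\Sigma^2.\tag{5}$$

The matrix $F$ is stable. Fix $\rho\in(0,1)$, no smaller than its spectral radius, and constants $c_0,c_1$ such that
$$\|\Sigma^{1/2}L_k\|\le c_0\rho^{k-1},\qquad\|\Sigma^{-1/2}B^\top F^{k-1}X\|\le c_1\rho^{k-1},\qquad k\ge1.$$
We call $W=(1-\rho)^{-1}$ the effective horizon.

## 3. Single-Model Linear Online Tracking

**Target Prediction.** SLOT fits the last $H$ transitions by ridge regression. It penalizes the $j$-th lag with weight $j$, through the matrix
$$\Lambda=\operatorname{diag}(I_n,2I_n,\dots,pI_n).$$
This choice gives $\Lambda-\mathcal N\Lambda\mathcal N^\top=I$.

The strength $\lambda_t$ of the penalty measures how far the current regressor lies outside the data. It is the smallest $\lambda\ge0$ such that
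$$z_tz_t^\top\preceq\frac{G_t}{4W}+\lambda I,\tag{6}$$
where $G_t$ is the Gram matrix of the window. When the window covers $z_t$ well, there is no penalty.

**Certainty Equivalent Control.** SLOT uses the infinite-horizon feedforward $\hat q_t=\sum_{k\ge1}L_kr_{t+k|t}$, with the forecasts (3). Since all forecasts come from one model, this series is computed by one linear matrix equation.

> **Algorithm 1 (SLOT).** Require: effective horizon $W$, window length $H$. For $t=0,1,\dots$:
>
> 1. Observe $x_t,r_t$. Let $I_t=\{s:\max(0,t-H)\le s<t\}$ and $G_t=\sum_{s\in I_t}z_sz_s^\top$.
> 2. Set $\lambda_t=\max\{0,\lambda_{\max}(z_tz_t^\top-G_t/(4W))\}$ and $P_t=G_t+3\lambda_t\Lambda$.
> 3. Fit $\hat S_t=\big(\sum_{s\in I_t}r_{s+1}z_s^\top\big)P_t^\dagger$ and set $\hat{\mathcal A}_t=\mathcal A(\hat S_t)$.
> 4. Solve $\Theta_t=Q\hat S_t+F\Theta_t\hat{\mathcal A}_t$.
> 5. Apply $u_t=-Kx_t+\Sigma^{-1}B^\top\Theta_tz_t$.

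Put $\theta=(1+1/(2W))^{1/2}$. Lemma 4.3 below shows that $\hat{\mathcal A}_t$ has spectral radius at most $\theta$. Since $\rho\theta<1$, step 4 has the unique solution $\Theta_t=\sum_{k\ge1}F^{k-1}Q\mathcal B^\top\hat{\mathcal A}_t^k$. Steps 1–4 cost $\mathcal O(d^3)$ operations when the sums are updated recursively. No projection or clipping is used.

## 4. Dynamic Regret and Tuning

From now on, let
$$H=\lceil18\,d\,(3d+\log(2M))\,W\rceil,\qquad\kappa=H/W,\qquad\beta=M^3pd\,\kappa.\tag{7}$$
Both $\kappa$ and $\beta$ are bounded by polynomials in $d$ and $M$, uniformly in $W$.

**Theorem 4.1 (Dynamic Regret).** *Under Assumptions 2.1–2.3, SLOT with the window (7) satisfies*
$$\mathcal R(\pi)\le Cc_0^2\min\Big\{\kappa^2D^2W^3+\beta\kappa^2D^2\,W^4V_T+\beta^2\kappa\,W^4E_T,\ \ \kappa D^2W^2T\Big\}+3c_1^2D^2W .$$

**Corollary 4.2 (Tuning).** *For a fixed plant and fixed $p,D,M$, one window length gives $\mathcal R(\pi)=\mathcal O(1+V_T+E_T)$ simultaneously for all $T$, $V_T$ and $E_T$.*

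For comparison, the dominant terms in the bound for PLOT with forgetting factor $\gamma$ are $W^4V_T/(1-\gamma)$ and $W^2T\log(1/\gamma)$. Theorem 4.1 removes the factor $1/(1-\gamma)$ and the term that grows with $T$. Its polynomial dependence on $d$ is worse, and we have not optimized it.

The proof rests on two lemmas that require no assumption on the data. They hold for every window length. They also remain valid if $\lambda_t$ is replaced by any larger number throughout steps 2 and 3.

**Lemma 4.3 (The Data Cover the Forecasts).** *The matrix $\hat{\mathcal A}_t$ has spectral radius at most $\theta$, and*
$$\hat{\mathcal A}_tP_t\hat{\mathcal A}_t^\top+z_tz_t^\top+\lambda_tI\preceq\theta^2P_t.\tag{8}$$
*Consequently, every $y$ with $yy^\top\preceq z_tz_t^\top+\lambda_tI$ satisfies*
$$\sum_{j\ge0}\theta^{-2j}(\hat{\mathcal A}_t^jy)(\hat{\mathcal A}_t^jy)^\top\preceq\theta^2P_t.\tag{9}$$

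Without the regularizer, the same computation gives only $\hat{\mathcal A}_tG_t\hat{\mathcal A}_t^\top\preceq G_t+z_tz_t^\top$. That inequality permits rapid growth when $z_t$ points in a new direction.

Let $J_t(S)=\sum_{s\in I_t}\|r_{s+1}-Sz_s\|^2$ be the training loss of a matrix $S$.

**Lemma 4.4 (No Compounding).** *For every $S\in\mathbb R^{n\times d}$, every $y$ as in Lemma 4.3, and every $k\ge1$,*
$$\sum_{j=0}^{k-1}\|(\hat S_t-S)\hat{\mathcal A}_t^jy\|\le\theta^k\Big(\sqrt{kJ_t(S)}+12\,pd\,\|S\|\sqrt{\lambda_t}\Big).$$

The left side is the disagreement between the two models along the trajectory of the *learned* one. In the forecast error, these disagreements are propagated by the *true* transition matrices, which are bounded. We therefore never need a Euclidean bound on the powers of $\hat{\mathcal A}_t$.

The factor $\theta^k$ is at most $e^{1/4}$ for $k\le W$. The second term carries no factor $\sqrt k$, and this is what gives the optimal power of $W$.

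It remains to show that $\lambda_t$ is small when the dynamics vary little. We do this by expressing $z_t$ through its predecessors with small coefficients. The outcome is a bound on the discounted forecast error
$$\mathcal E_t=\sum_{k=1}^{T-t}\rho^{k-1}\|r_{t+k|t}-r_{t+k}\|^2 .$$

**Theorem 4.5 (Multi-step Prediction with One Model).** *Under Assumptions 2.1 and 2.2, we have $\mathcal E_t\le CHD^2$ for all $t$, and*
$$\sum_{t=0}^{T-1}\mathcal E_t\le C\big(\kappa^2D^2W^2+\beta\kappa^2D^2W^3V_T+\beta^2\kappa W^3E_T\big).$$

Theorem 4.1 follows from this and (5).

**Remark 4.6 (The Non-convex Constraint).** A larger regularizer also bounds the powers of the model in the Euclidean norm. Suppose that $\|\mathcal A(S)^k\|\le M$ for all $k$. Replace $\lambda_t$ by a positive $\lambda\ge\max\{\lambda_t,WJ_t(S)\}$. We have
$$\hat{\mathcal A}_t^k-\mathcal A(S)^k=\sum_{j<k}\mathcal A(S)^{k-1-j}\mathcal B(\hat S_t-S)\hat{\mathcal A}_t^j .$$
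Lemma 4.4 with $\|y\|^2=\lambda$ then gives $\|\hat{\mathcal A}_t^k\|\le18\,pdM^2$ for all $k\le W$. Thus an unconstrained ridge estimate satisfies Assumption 2.2 over the effective horizon, with a constant independent of $W$.

## 5. Lower Bounds and Comparison with Other Learners

### 5.1 Arbitrary Causal Controllers

**Theorem 5.1 (Minimax Lower Bound).** *Let $n=m=p=1$, $B\ne0$, $A-BK=\rho\in[1/2,1)$ and $c_0=|B|Q\Sigma^{-1/2}$. Let $T\ge8W$ and $V\ge3/W$. For every causal, possibly randomized, policy there is a target satisfying Assumptions 2.1 and 2.2 with $M=2$, $E_T=0$ and $V_T\le V$, such that*
$$\mathbb E\,\mathcal R(\pi)\ge c\,c_0^2D^2\min\{W^4V,\ W^2T\}.$$
*The same target also has a representation with $V_T=0$ and $E_T\le D^2V$.*

For such a plant, the Riccati equation gives $X=Q/(1-\rho A)$. If $A\le1$, we may therefore take $c_1\le c_0W$. Theorems 4.1 and 5.1 then match up to an absolute constant, jointly in $T$, $V$ and $W$. For these plants, the restriction to one model costs only a constant factor.

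### 5.2 Gradient Descent

For $p=1$, consider the learner
$$\hat S_{t+1}=\hat S_t+\eta(r_{t+1}-\hat S_tr_t)r_t^\top,\qquad\hat S_0=0.\tag{10}$$
We give its controller two safeguards. The forecast $\hat S_t^kr_t$ is clipped coordinatewise to $[-1,1]$, and forecasts beyond a horizon $\bar k\in\mathbb N\cup\{\infty\}$ are set to zero. The feedforward is again $\hat q_t=\sum_kL_kr_{t+k|t}$.

**Theorem 5.2 (Gradient Descent Compounds).** *Let the plant consist of two decoupled copies of a scalar plant with $B\ne0$ and $A-BK=\rho\in(1/2,1)$. There are constants $c_*,T_0>0$, depending only on the plant, with the following property. For all $T\ge T_0$, $\eta\in(0,1]$ and $\bar k$, some target with $D=1$, $E_T=0$ and $M,V_T\le C$ gives*
$$\sum_{t=0}^{T-1}\|\hat S_tr_t-r_{t+1}\|^2\le\frac C\eta\qquad\text{and}\qquad\mathcal R(\pi)\ge c_*T^{\,1-\log_2(1/\rho)}.$$

For $\rho=0.9$ the exponent exceeds $0.84$. SLOT has bounded regret on the same targets. The iterates in the proof are bounded by an absolute constant, so projecting them on a sufficiently large ball changes nothing.

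## 6. Conclusion

Separate multi-step predictors are not needed for optimal tracking of time-varying AR targets. One least squares model suffices if it is regularized whenever the current state leaves the data. A good one-step guarantee alone does not suffice, as gradient descent shows.

Our window length is conservative, and we have not tested SLOT experimentally. The optimal dependence on $d$ remains open. It is also open whether an efficient learner can produce one model that is optimal for all effective horizons at once.

## A. Additional Related Work

**Online control.** Foster & Simchowitz (2020) and Baby & Wang (2022) learn the feedforward term directly. The latter obtain regret of order $T^{1/3}V^{2/3}$ against policies whose parameters have variation $V$. Li et al. (2019) assume that forecasts are supplied. Like PLOT, the recent tracking method of Navsalkar et al. (2026) trains separate parameters for each lookahead.

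**Online regression.** The analysis of PLOT builds on Yuan & Lamperski (2020); see also Jacobsen & Cutkosky (2024). For noiseless data, the shifting bounds of Herbster & Warmuth (2001) give a one-step loss of order $1+V_T$. Running such learners for every lookahead is an improper route to the same order in $V_T$. The contribution of Theorem 4.1 is to attain this order, with the optimal power of $W$, by iterating one model. Theorem 5.2 shows that one-step bounds cannot be transferred in this way.

**Compounding errors.** Venkatraman et al. (2015) discuss the exponential amplification of one-step errors and counter it by training on the model's own forecasts. Somalwar et al. (2026) compare the statistical efficiency of single-step and multi-step models for stochastic linear systems. Our guarantees are deterministic and allow the dynamics to vary.

**Stable identification.** The projection argument behind (8) is classical. It underlies the stability of Yule–Walker estimates (Whittle, 1963), the zero padding of Maciejowski (1995), and on-policy temporal-difference learning (Tsitsiklis & Van Roy, 1997). Kumaresan (1983) located the extraneous roots of minimum-norm predictors, and Lacy & Bernstein (2003) impose stability by a matrix inequality.

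The closest precursor of step 2 is Van Gestel et al. (2001), who select a ridge parameter by an eigenvalue computation in order to bound the spectral radius. A spectral radius bound does not control transient amplification or the bias of the regularizer. These are what (9), Lemma 4.4 and Lemma C.1 control.

**Other tools.** The $\ell_1$ estimate in Lemma 4.4 is a form of the bound on an impulse response by Hankel singular values (Boyd & Doyle, 1987). Lemma B.1 is a variant of an extremal problem of Halász, solved for a zero on the unit circle by Lachance et al. (1979). Annihilating polynomials were used to control new regressors by Ghai et al. (2020) and Tsiamis & Pappas (2023).

## B. Autoregressive Systems

**Lemma B.1 (Prescribed Zero).** *For every $\mu\in\mathbb C$ and integer $\ell\ge1$, there is a monic polynomial $h$ of degree $\ell$ with $h(\mu)=0$ and*
$$\max_{|\zeta|=1}|h(\zeta)|\le e^{3/(\ell+1)}\max\{1,|\mu|\}.$$

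*Proof.* For $\mu=0$ take $\zeta^\ell$. Otherwise, by a rotation, assume $\mu>0$. Put $\nu=\ell+1$ and $\Psi(\zeta)=\nu^{-2}\sum_{i,j=0}^{\ell}\zeta^{i-j}$. At the point of the unit circle with argument $\varphi$, we have
$$\Psi=\frac{\sin^2(\nu\varphi/2)}{\nu^2\sin^2(\varphi/2)}\in[0,1].$$
The mean of $\Psi$ over the circle is $1/\nu$. For $|\varphi|\le\pi/\nu$,
$$1-\Psi=\frac2{\nu^2}\sum_{i,j}\sin^2\frac{(i-j)\varphi}2\ge\frac{2\varphi^2}{\pi^2}\cdot\frac{\nu^2-1}6\ge\Big(\frac{\nu\varphi}{2\pi}\Big)^2 .$$
For $\pi/\nu\le|\varphi|\le\pi$, we have $\Psi\le(\nu\sin(\pi/2\nu))^{-2}\le1/2$, so $-\log(1-\Psi)\le2\Psi$. The mean of $-\log(1-\Psi)$ is therefore at most $2(1+\log2)/\nu+2/\nu\le6/\nu$.

By Cauchy–Schwarz, $\Psi(\mu)\ge1$. Hence $f=1-\Psi/\Psi(\mu)$ satisfies $1-\Psi\le f\le1$ on the circle. The Fejér–Riesz theorem gives $f(\zeta)=a\,h_0(\zeta)h_0(1/\zeta)$, where $a>0$ and $h_0$ is a real monic polynomial of degree $\ell$ with all zeros in the closed unit disk. By Jensen's formula, $\log a$ is the mean of $\log f$. Thus $a\ge e^{-6/\nu}$, and $|h_0|\le e^{3/\nu}$ on the circle.

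Since $f(\mu)=0$, the polynomial $h_0$ vanishes at $\min\{\mu,1/\mu\}$. If $\mu\le1$, take $h=h_0$. Otherwise replace its factor $\zeta-1/\mu$ by $\zeta-\mu$, which multiplies the modulus on the circle by $\mu$. ∎

**Lemma B.2 (Annihilator with Small Coefficients).** *Let $\mathcal A\in\mathbb R^{d\times d}$ satisfy $\|\mathcal A^H\|\le2M$. There are real numbers $b_0=1,b_1,\dots,b_H$ such that*
$$\sum_{j=0}^Hb_j\mathcal A^{H-j}=0,\qquad\sum_{j=1}^Hb_j^2\le\frac1{8W}.$$

*Proof.* Every eigenvalue of $\mathcal A$ has modulus at most $(2M)^{1/H}$. Apply Lemma B.1 with $\ell=\lfloor H/d\rfloor$ to each eigenvalue, counted with multiplicity. Multiply the $d$ polynomials and $\zeta^{H-d\ell}$.

The product $\sum_jb_j\zeta^{H-j}$ is monic and divisible by the characteristic polynomial, so it annihilates $\mathcal A$. By Parseval's identity and (7),
$$1+\sum_{j\ge1}|b_j|^2\le\exp\frac{2d(3d+\log(2M))}H\le e^{1/(9W)}\le1+\frac1{8W}.$$
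Finally, take real parts of the coefficients. ∎

**Lemma B.3 (Frozen Dynamics).** *Let $H\le t\le T$, and suppose that $\|S_s-S_t\|\le1/(2MH)$ for $t-H<s\le t$. Then $\|\mathcal A_t^j\|\le2M$ for $0\le j\le H$.*

*Proof.* With $s=t-H$, telescoping gives
$$\mathcal A_t^j=\Phi_{s+j|s}+\sum_{i=1}^j\Phi_{s+j|s+i}(\mathcal A_t-\mathcal A_{s+i})\mathcal A_t^{i-1}.$$
By induction on $j$, its norm is at most $M+H\cdot M\cdot(2MH)^{-1}\cdot2M=2M$. ∎

## C. Proofs for Prediction

In C.1 and C.2 we drop the index $t$ from $z_t,G_t,P_t,\lambda_t,\hat S_t$ and $\hat{\mathcal A}_t$. The only property of $\lambda\ge0$ used there is (6).

Let $Z_0$, $Z_1$ and $Y_0$ have the columns $z_s$, $z_{s+1}$ and $r_{s+1}$, respectively, for $s\in I_t$. Put
$$Z=\big[Z_0\ \ \sqrt{3\lambda}\,\Lambda^{1/2}\big],\qquad Y=[Y_0\ \ 0].$$
Then $P=ZZ^\top$ and $\hat S=YZ^\top P^\dagger$. The matrix $\Pi=Z^\top P^\dagger Z$ is an orthogonal projector with $Z\Pi=Z$.

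### C.1 Proof of Lemma 4.3

Since $z_{s+1}=\mathcal Nz_s+\mathcal Br_{s+1}$,
$$\hat{\mathcal A}Z=(\mathcal NZ+\mathcal BY)\Pi=\big[Z_1\ \ \sqrt{3\lambda}\,\mathcal N\Lambda^{1/2}\big]\Pi .$$
The data form one trajectory, so $Z_1Z_1^\top\preceq G+zz^\top$. Using $\mathcal N\Lambda\mathcal N^\top=\Lambda-I$, we obtain
$$\hat{\mathcal A}P\hat{\mathcal A}^\top\preceq G+zz^\top+3\lambda(\Lambda-I)=P+zz^\top-3\lambda I.$$
Add $zz^\top+\lambda I$ to both sides. By (6), the right side becomes
$$P+2(zz^\top-\lambda I)\preceq P+\frac G{2W}\preceq\theta^2P.$$
This proves (8).

Put $\bar{\mathcal A}=\hat{\mathcal A}/\theta$. By (8), $yy^\top\preceq\theta^2(P-\bar{\mathcal A}P\bar{\mathcal A}^\top)$. Multiply by $\bar{\mathcal A}^j$ on the left and by its transpose on the right, and sum over $j$. The sum telescopes and gives (9).

By (8), the range of $P$ is invariant under $\hat{\mathcal A}$, and the restriction has spectral radius at most $\theta$. The matrix $\hat S$ vanishes on $\ker P$. Hence the compression of $\hat{\mathcal A}$ to $\ker P$ equals that of $\mathcal N$, which has norm at most one. These two diagonal blocks contain all the eigenvalues of $\hat{\mathcal A}$. ∎

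### C.2 Proof of Lemma 4.4

Let $E=Y_0-SZ_0$, so that $\|E\|_F^2=J_t(S)$. The normal equations give
$$(\hat S-S)P=EZ_0^\top-3\lambda S\Lambda.$$
By (9), the vectors $y_j=\bar{\mathcal A}^jy$ lie in the range of $P$. Therefore
$$(\hat S-S)y_j=EZ_0^\top P^\dagger y_j-3\lambda S\Lambda P^\dagger y_j.\tag{11}$$

*Residual term.* The matrix $Z_0^\top P^\dagger Z_0$ is a principal block of $\Pi$, so it is at most $I$. By (9),
$$\sum_{j\ge0}\|EZ_0^\top P^\dagger y_j\|^2\le\theta^2\operatorname{tr}(EZ_0^\top P^\dagger Z_0E^\top)\le\theta^2J_t(S).$$
The first $k$ of these norms thus sum to at most $\theta\sqrt{kJ_t(S)}$.

*Bias term.* We may assume $\lambda>0$. Define
$$\Gamma=P^{-1/2}\bar{\mathcal A}P^{1/2},\qquad U=\sqrt\lambda\,P^{-1/2},\qquad\bar y=P^{-1/2}y,$$
so that $\sqrt\lambda\,P^{-1}y_j=U\Gamma^j\bar y$. By (9),
$$\sum_{i\ge0}\|\Gamma^i\bar y\|^2\le\theta^2d\le2d.$$
By (8), $U^2\preceq\theta^2(I-\Gamma\Gamma^\top)$. Since $s-s^2\le1-s$ for all real $s$,
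$$\Gamma^\top U^2\Gamma\preceq\theta^2\big(\Gamma^\top\Gamma-(\Gamma^\top\Gamma)^2\big)\preceq\theta^2(I-\Gamma^\top\Gamma).$$
Telescoping gives $\sum_{i\ge1}(\Gamma^i)^\top U^2\Gamma^i\preceq\theta^2I$. Also $U^2\preceq I/3$, because $P\succeq3\lambda I$. Since $\theta^2\le3/2$, we get
$$\sum_{i\ge0}\|U\Gamma^i\|_F^2\le2d.$$
Now split each power of $\Gamma$ in half and apply Cauchy–Schwarz:
$$\sum_{j\ge0}\|U\Gamma^j\bar y\|\le\sum_{j\ge0}\|U\Gamma^{\lfloor j/2\rfloor}\|_F\,\|\Gamma^{\lceil j/2\rceil}\bar y\|\le\sqrt{4d}\sqrt{4d}=4d.$$
As $\|\Lambda\|=p$, the norms of the bias terms in (11) sum to at most $12pd\|S\|\sqrt\lambda$.

To conclude, use $\hat{\mathcal A}^jy=\theta^jy_j$ and $\theta^j\le\theta^{k-1}$ for $j<k$. ∎

### C.3 Size of the Regularizer

Let $\sigma=1-1/(2W)$, so that $\sigma\ge1/2$ and $\rho\theta^2\le\sigma$. Write $\Delta_s=\|S_s-S_{s-1}\|$. We set $\Delta_s=0$ outside $2\le s\le T$ and $w_s=0$ outside $1\le s\le T$. Define the local quantities
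$$v_t=\sum_{j=0}^{H-1}\Delta_{t-j}+\sum_{j\ge1}\sigma^{j/4}\Delta_{t+j},\qquad\omega_t=\sum_{j=0}^{H-1}\|w_{t-j}\|^2+\sum_{j\ge1}\sigma^{j/2}\|w_{t+j}\|^2,$$
and $\varepsilon_t^2=HD^2v_t^2+\omega_t$. Since $\sum_{j\ge1}\sigma^{j/4}\le8W\le H$,
$$\sum_tv_t\le2HV_T,\qquad\sum_t\omega_t\le2HE_T.\tag{12}$$
For $t\ge H$ and $s\in I_t$, put $e_s=r_{s+1}-S_tz_s=(S_{s+1}-S_t)z_s+w_{s+1}$. Then
$$J_t(S_t)=\sum_{s\in I_t}\|e_s\|^2\le2\varepsilon_t^2.\tag{13}$$

**Lemma C.1.** *For $H\le t<T$, we have $\sqrt{\lambda_t}\le CM\kappa\sqrt W\,\varepsilon_t$.*

*Proof.* We always have $\lambda_t\le D^2$. If $v_t\ge1/(2MH)$, this gives $\lambda_t\le4M^2H\varepsilon_t^2$, which suffices.

Otherwise Lemma B.3 applies, and Lemma B.2 provides coefficients $b_j$ for $\mathcal A_t$. Unroll the recursion $z_{s+1}=\mathcal A_tz_s+\mathcal Be_s$ from time $t-H$. For $0\le j\le H$, this gives
$$\|z_{t-j}-\mathcal A_t^{H-j}z_{t-H}\|\le2M\sum_{s\in I_t}\|e_s\|\le2M\sqrt{2H}\,\varepsilon_t.$$
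Let $g=\sum_{j=0}^Hb_jz_{t-j}$. We have $\sum_jb_j\mathcal A_t^{H-j}=0$ and $\sum_j|b_j|\le1+\sqrt{\kappa/8}$. Hence
$$\|g\|\le CM\sqrt{\kappa H}\,\varepsilon_t=CM\kappa\sqrt W\,\varepsilon_t.$$
Since $z_t=g-\sum_{j\ge1}b_jz_{t-j}$, Cauchy–Schwarz yields
$$z_tz_t^\top\preceq2gg^\top+2\Big(\sum_{j\ge1}b_j^2\Big)G_t\preceq2\|g\|^2I+\frac{G_t}{4W}.$$
By the minimality of $\lambda_t$ in (6), we conclude that $\lambda_t\le2\|g\|^2$. ∎

### C.4 Proof of Theorem 4.5

Fix $t$ and write $\hat z_j=\hat{\mathcal A}_t^jz_t$.

*Uniform bound.* We have $\operatorname{tr}P_t\le(H+3d^2)D^2\le2HD^2$. Taking traces in (9) gives $\sum_j\theta^{-2j}\|\hat z_j\|^2\le3HD^2$. Since $\rho\le\theta^{-2}$, it follows that
$$\sum_{k\ge1}\rho^{k-1}\|\hat z_k\|^2\le5HD^2,\qquad\sum_{j<k}\|\hat z_j\|\le\theta^kD\sqrt{3kH}.\tag{14}$$
The first inequality and Assumption 2.1 give $\mathcal E_t\le CHD^2$.

*Local bound.* Let $t\ge H$ and $k\le T-t$. The forecasts satisfy
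$$\hat z_{j+1}=\mathcal A_{t+j+1}\hat z_j+\mathcal B(\hat S_t-S_{t+j+1})\hat z_j.$$
Subtracting the recursion of the target and unrolling, we find
$$\hat z_k-z_{t+k}=\sum_{j=0}^{k-1}\Phi_{t+k|t+j+1}\,\mathcal B\Big[(\hat S_t-S_t)\hat z_j+(S_t-S_{t+j+1})\hat z_j-w_{t+j+1}\Big].$$
We bound the three terms in the bracket. Lemma 4.4 with $y=z_t$, together with (13) and Lemma C.1, gives
$$\sum_{j<k}\|(\hat S_t-S_t)\hat z_j\|\le\theta^k\big(\sqrt{2k}+CM^2pd\kappa\sqrt W\big)\varepsilon_t .$$
For $j<k$ we have $\|S_t-S_{t+j+1}\|\le\sigma^{-k/4}v_t$. By (14) and the definition of $\omega_t$,
$$\sum_{j<k}\|(S_t-S_{t+j+1})\hat z_j\|\le\theta^k\sigma^{-k/4}\sqrt{3k}\,\varepsilon_t,\qquad\sum_{j<k}\|w_{t+j+1}\|\le\sigma^{-k/4}\sqrt k\,\varepsilon_t.$$
Assumption 2.2 now yields
$$\|r_{t+k|t}-r_{t+k}\|\le C\beta\,\theta^k\sigma^{-k/4}\sqrt{k+W}\,\varepsilon_t.$$
Since $\rho^{k-1}\theta^{2k}\le3\sigma^k$,
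$$\mathcal E_t\le C\beta^2\varepsilon_t^2\sum_{k\ge1}\sigma^{k/2}(k+W)\le C\beta^2W^2(HD^2v_t^2+\omega_t).$$

*Summation.* Combine the two bounds using $\min\{1,x^2\}\le x$ for $x=\beta Wv_t$. For $t\ge H$ this gives
$$\mathcal E_t\le C(\beta WHD^2v_t+\beta^2W^2\omega_t).$$
The first $H$ steps contribute at most $CH^2D^2$. Summing with (12) and substituting $H=\kappa W$ proves the theorem. ∎

## D. Regret of the SLOT Algorithm

*Proof of Theorem 4.1.* By (4),
$$\hat q_t-q_t=\sum_{k=1}^{T-t-1}L_k(r_{t+k|t}-r_{t+k})+\sum_{k\ge T-t}L_kr_{t+k|t}-\Sigma^{-1}B^\top F^{T-t-1}Xr_T.$$
By Cauchy–Schwarz and (14), the squared $\Sigma$-norms of these three terms are at most
$$c_0^2W\mathcal E_t,\qquad5c_0^2WHD^2\rho^{T-t-1},\qquad c_1^2D^2\rho^{2(T-t-1)},$$
respectively. Hence (5) gives
$$\mathcal R(\pi)\le3c_0^2W\sum_t\mathcal E_t+15c_0^2\kappa D^2W^2\min\{W,T\}+3c_1^2D^2W.$$
The two bounds of Theorem 4.5 give the two entries of the minimum. The middle term above is absorbed by either entry. ∎

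Corollary 4.2 follows because the window (7) does not involve $T$, $V_T$ or $E_T$.

## E. Proofs of the Lower Bounds

### E.1 Proof of Theorem 5.1

*Construction.* Let $\ell=\lceil W\rceil$ and $N=\lfloor\min\{V\ell/3,\ T/(2\ell)-1\}\rfloor$. The hypotheses give $N\ge1$ and $N\ge c\min\{VW,T/W\}$. Define
$$\psi_j=1-2^{-\min\{j,\,2\ell-j\}/\ell}\quad\text{for }0\le j\le2\ell,$$
and $\psi_j=0$ otherwise. Since $1-2^{-x}\ge x/2$ on $[0,1]$, we have $\sum_j\psi_j\ge\ell/2$. Take independent fair bits $\xi_1,\dots,\xi_N$ and set
$$r_t=D\Big(1-\sum_{i=1}^N\xi_i\psi_{t-2\ell i}\Big)\in[D/2,D].$$

*Admissibility.* Let $S_t=r_t/r_{t-1}$. Products of the $S_t$ telescope, so Assumption 2.2 holds with $M=2$. Each of the $N$ bumps contributes at most $2(2^{1/\ell}-2^{-1/\ell})\le3/\ell$ to the variation. Thus $V_T\le V$.

For the second representation take $S_t\equiv1$. Each bump then contributes at most $2\ell(D\log2/\ell)^2\le D^2/\ell$ to $E_T$. Thus $E_T\le D^2V$.

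*Regret.* Let $2\ell i-\ell<t\le2\ell i$. The decision $\hat q_t$ does not depend on $\xi_i$. The quantity $\Sigma^{1/2}q_t$ is affine in the bits, and all bumps vanish at time $T$. The coefficient of $\xi_i$ therefore has modulus at least
$$c_0D\rho^{3\ell}\ell/2\ge c\,c_0DW.$$
Here we used $\rho^\ell\ge(1-1/W)^{2W}\ge1/16$, which holds for $W\ge2$.

Condition on the other bits and on the randomness of the policy. This gives $\mathbb E\|\hat q_t-q_t\|_\Sigma^2\ge c\,c_0^2D^2W^2$. There are $N\ell$ such times, so (5) gives the stated bound on average over the bits. It therefore holds for some choice of the bits. ∎

### E.2 Proof of Theorem 5.2

Let $e_\pm=(1,\pm1)^\top/\sqrt2$, $a=T^{-1/2}$ and $h=\eta\epsilon^2$. We first fix a small absolute constant $\epsilon$ and then take $T$ large. The constants $C,c$ below do not depend on $\epsilon,\eta,T$.

We use two observations throughout. First, for $t\le3T/4$, the terms of $\hat q_t$ and $q_t$ with lookahead at least $T-t$ are $\mathcal O(\rho^{T/4})$, which is negligible. Second, while the target follows a fixed matrix $S$, the update (10) gives
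$$\hat S_{t+1}-S=(\hat S_t-S)(I-\eta r_tr_t^\top).\tag{15}$$
As $\eta\|r_t\|^2\le1$, each such step decreases $\|\hat S_t-S\|_F^2$ by at least $\eta$ times the one-step loss. The targets below use at most three successive bounded matrices. Hence the iterates are bounded by $C$, and the cumulative one-step loss is at most $C/\eta$.

*Small step sizes.* Suppose that $h<5\log T/T$, and take $r_t\equiv e_+$. Then
$$\hat S_t=(1-(1-\eta)^t)e_+e_+^\top.$$
For $t\le\min\{1/(2\eta),T/2\}$, every forecast lies between $0$ and $e_+/2$. Each such step costs a positive constant depending on the plant. The regret is thus at least of order $T/\log T$, which suffices. From now on assume $h\ge5\log T/T$.

*The target.* Let $S'$ be the involution that exchanges $e_+$ and $4e_++e_-$. Let $S''=e_-e_-^\top-e_+e_+^\top$. Start from $r_0=\epsilon e_+$ and apply $S'$ for $2N$ steps. Then apply $(e_--ae_+)e_+^\top$ once, and $S''$ thereafter. This gives
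$$r_t=\epsilon\big(e_-+(-1)^tae_+\big),\qquad t>2N.$$
The target has $\|r_t\|\le1$ and $M,V_T\le C$.

*First phase.* By (15), two consecutive steps multiply $\hat S_t-S'$ by
$$I-h\big(e_+e_+^\top+(4e_++e_-)(4e_++e_-)^\top\big)+\mathcal O(h^2).$$
For small $\epsilon$, this matrix has norm at most $1-ch$. Choose $N=\lceil C/h\rceil$ so that $\|\hat S_{2N}-S'\|\le1/50$. For large $T$ we have $2N+1\le T/4$. The transition step changes the estimate by at most $Ch$.

*Second phase.* For $t=2N+1+j$, put $s_j=(-1)^t$, $y_j=(\hat S_t-S'')e_+$ and $g_j=(\hat S_t-S'')e_-$. Equation (15) becomes
$$g_{j+1}=(1-h)g_j-has_jy_j,\qquad y_{j+1}=y_j-has_j(g_j+as_jy_j).$$
Both sequences are bounded by $C$. The first recursion gives $\|g_j\|\le C(1-h)^j+Ca$. Inserting this in the second gives
$$\|y_j-y_0\|\le Ca+Cha^2T=C(a+h).$$
The signs $s_j$ alternate, so
$$g_{j+2}=(1-h)^2g_j-has_j\big((1-h)y_j-y_{j+1}\big).$$
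The last bracket has norm at most $Ch$. This improves the bound on $g_j$ to $\|g_j\|\le C(1-h)^j+Cha$.

For $t\ge T/2$ we have $(1-h)^j\le1/T$. Since $h\le\epsilon^2$, a small $\epsilon$ and a large $T$ ensure that
$$\|\hat S_te_+-(4e_++e_-)\|\le\frac1{20},\qquad\|\hat S_te_--e_-\|\le\frac a{20}.\tag{16}$$
In particular, $\hat S_t$ is within $1/10$ of $\begin{bmatrix}3&2\\1&2\end{bmatrix}$ in operator norm. Its entries are therefore positive, and its row sums are at least $2$.

*Forecast error.* Let $t\in[T/2,3T/4]$ be odd. By (16), both entries of $(\hat S_t-I)r_t$ are at most $-\epsilon a$. By positivity, both entries of
$$\hat S_t^kr_t-r_t=\sum_{j<k}\hat S_t^j(\hat S_t-I)r_t$$
are at most $-\epsilon a2^{k-1}$.

Consider first coordinates. The target satisfies $r^{(1)}_{t+k}\ge r_t^{(1)}\ge\epsilon/2$. So every forecast, whether clipped or set to zero, is at most the true value, and the errors cannot cancel. At $k_*=\lceil\log_2\sqrt T\rceil$, the forecast is below the true value by at least $\epsilon/2$. Hence
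$$\|\hat q_t-q_t\|_\Sigma\ge\tfrac12c_0\epsilon\rho^{k_*-1}-\mathcal O(\rho^{T/4}),$$
where $c_0=|B|Q\Sigma^{-1/2}$ refers to the scalar plant.

Finally, $\rho^{2(k_*-1)}\ge T^{-\log_2(1/\rho)}$. Summing over the odd times in $[T/2,3T/4]$ and applying (5) completes the proof. ∎
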